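\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem*{theorem}{Theorem}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Fidelity Susceptibility at the GOE and GUE Spectral Edge:\\
A Short Proof by a Rank-One Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the spectral-edge law for the
fidelity susceptibility $g$ found by Telles de Miranda and Micklitz. The
Hamiltonian and its perturbation are independent $D\times D$ matrices from
the Gaussian orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble. Two
linear substitutions express the density of $g$ through the $2\beta$-th
moment of a single determinant, that of a Gaussian matrix with a rank-one
perturbation. A known duality, which we reprove, turns this moment into a
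$2\beta$-fold integral, and the limit $D\to\infty$ follows by dominated
convergence. The same argument serves both symmetry classes. It proves
convergence in total variation of the law of $g/D^{1/3}$ at each energy
$E=-2+sD^{-2/3}$ with $s$ fixed. At $s=0$ we recover the published
distributions, with coefficients in closed form. For $s\neq0$ the
coefficients change and one further exponential factor appears.
\end{abstract}

\maketitle

\section{Introduction}

The fidelity susceptibility (FS) $g$ measures how fast an eigenstate turns
when its Hamiltonian is perturbed~\cite{Provost,You}. In a Gaussian random
matrix of dimension $D$, all eigenvectors have the same distribution, so any
energy dependence of $g$ comes from the neighboring levels. In the bulk of
the spectrum $g$ is of order $D$, and its distribution is
known~\cite{Sierant,Penner}. At the edge it is of order $D^{1/3}$. Altland
\textit{et al.}~\cite{Altland} found the edge distribution for the unitary
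ensemble (GUE). Telles de Miranda and Micklitz~\cite{TM} then obtained it
for the orthogonal ensemble (GOE) and rederived the unitary result.

Both derivations Fourier transform in $g$, which produces a ratio of
determinants. Reference~\cite{Altland} evaluates the ratio by an integral
over six-dimensional supermatrices. Reference~\cite{TM} reduces it by a
Schur complement to moments of resolvent traces, and generates these from
products of two (GOE) or four (GUE) characteristic polynomials. The products
are taken from two different formulas of Br\'ezin and
Hikami~\cite{BH2000,BH2001}, expanded at the edge, and differentiated at
coinciding energies, where the formulas have removable singularities.

Here we show that this machinery can be avoided. The main observation is
that fixing $g$ has the same effect as adding an independent Gaussian number
$\theta$ to one diagonal entry of a Gaussian matrix. All that is then needed
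is one determinant moment at one energy. It is a polynomial of degree
$2\beta$ in $\theta$, and its edge limit can be taken under the integral
sign. This proves the edge laws of Ref.~\cite{TM} for the GOE and GUE at
once, and gives their dependence on the position in the Airy window.

Several ingredients are not new. Singling out one level of the joint
eigenvalue density follows von Oppen~\cite{vonOppen}. Our intermediate
Eq.~\eqref{eq:tilt} was reached by Fourier transformation in
Refs.~\cite{Sierant,TM}, using a technique of Fyodorov and
Sommers~\cite{FS}. The duality~\eqref{eq:dual} is a special case of
Proposition~7 of Desrosiers~\cite{Desrosiers}, and we prove it by his idea
of comparing two Laplacians. Edge and bulk limits of such moments were found
by Desrosiers and Liu~\cite{DL}. Our polynomial $W_s$ is their incomplete
multivariate Airy function at equal arguments. What we add is the reduction
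of the FS to a rank-one perturbation, Eq.~\eqref{eq:spike}, and the short
route it opens. The proof assumes none of the results just cited. From
random matrix theory it uses only the joint eigenvalue density.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:main} states
and proves the theorem, with two calculations placed in
Appendices~\ref{app:dual} and~\ref{app:pos}. Section~\ref{sec:compare}
compares with the published values, and Sec.~\ref{sec:end} concludes.
Appendix~\ref{app:bulk}, which the theorem does not need, recovers the bulk
laws.

\section{Quantum geometric tensor and spectral edge}
\label{sec:setup}

For the family $H_0+\lambda H_\lambda$, the quantum geometric tensor of an
eigenstate $|n\rangle$ of $H_0$ has a single component, the FS
\begin{equation}
g_n=\sum_{m\neq n}\frac{|\langle m|H_\lambda|n\rangle|^2}{(E_m-E_n)^2}.
\end{equation}
We take $H_0$ and $H_\lambda$ to be independent $D\times D$ matrices, real
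symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with weight
\begin{equation}
\label{eq:weight}
\exp\Big(-\frac{\beta D}{4}\Tr H^2\Big),\qquad\text{so that}\qquad
\langle H_{jj}^2\rangle=\frac{2}{\beta D},\quad
\langle|H_{jl}|^2\rangle=\frac1D\quad(j\neq l).
\end{equation}
The eigenvalues have joint density proportional to
$\prod_{m<n}|E_m-E_n|^\beta\prod_n e^{-\beta DE_n^2/4}$~\cite{Mehta}. The
FS distribution at energy $E$ is
\begin{equation}
P_E(g)=\frac{R(E,g)}{\int_0^\infty R(E,g')\,dg'},\qquad
R(E,g)=\Big\langle\sum_n\delta(E-E_n)\,\delta(g-g_n)\Big\rangle ,
\end{equation}
where we use the continuous version of $R$ given by Eq.~\eqref{eq:tilt}.
The spectrum is symmetric, so it suffices to treat the lower edge. Its
scaling variables are
\begin{equation}
\label{eq:scaling}
\eta=D^{-1/3},\qquad E=-2+\eta^2s,\qquad x=\eta g .
\end{equation}
Throughout, $\xi$ is a standard real Gaussian variable,
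$\Delta(t)=\prod_{a<b}(t_b-t_a)$, and
\begin{equation}
\gamma=g+\tfrac12,\qquad \kappa=\tfrac{\beta}{2}(D-1)-1,\qquad
r=-\frac{\Ai'(0)}{\Ai(0)}=\frac{3^{1/3}\Gamma(2/3)}{\Gamma(1/3)}
=0.729011\ldots
\end{equation}

\section{Fidelity susceptibility at the spectral edge}
\label{sec:main}

The limit law is built from the polynomial
\begin{equation}
\label{eq:W}
W_s(y)=\int_{\mathbb R^{2\beta}}|\Delta(\tau)|^{4/\beta}
\prod_{a=1}^{2\beta}(y+u_a)\,e^{u_a^3/3+su_a}\,\frac{d\tau_a}{2\pi},
\qquad u_a=1+i\tau_a .
\end{equation}

\begin{theorem}
Let $\beta\in\{1,2\}$, fix $s\in\mathbb R$, and let $E=-2+sD^{-2/3}$. As
$D\to\infty$, the density of $x=g/D^{1/3}$ under $P_E$ converges, pointwise
and in $L^1(0,\infty)$, to $f_s/\int_0^\infty f_s$, where
\begin{equation}
\label{eq:f}
f_s(x)=x^{-3(\beta+1)/2}
\exp\Big(-\frac{\beta}{24x^3}-\frac{\beta s}{2x}\Big)
\Big\langle W_s\Big(\frac1{2x}+\sqrt{\frac x\beta}\,\xi\Big)\Big\rangle_\xi .
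\end{equation}
As $x\to\infty$, $x^{(3+\beta)/2}f_s(x)$ tends to a positive constant. At
$s=0$, the function $f_0$ is a positive multiple of
\begin{align}
\label{eq:GOE}
&\big(x^{-2}+c_3x^{-3}+c_4x^{-4}+c_5x^{-5}\big)\,e^{-1/(24x^3)}
&&\text{(GOE)},\\
\label{eq:GUE}
&\big(x^{-5/2}+k_7x^{-7/2}+k_9x^{-9/2}+\dots+k_{17}x^{-17/2}\big)\,
e^{-1/(12x^3)}&&\text{(GUE)},
\end{align}
with the coefficients of Table~\ref{tab}.
\end{theorem}

In Secs.~\ref{sec:rank}--\ref{sec:limit}, the sign $\propto$ hides only
positive factors that depend on $D$ and $\beta$ alone.

\subsection{Reduction to a rank-one perturbation}
\label{sec:rank}

Given $H_0$, the amplitudes $v_m=\langle m|H_\lambda|n\rangle$, $m\ne n$,
form a real or complex vector $v$ with the isotropic weight
$e^{-\beta D|v|^2/2}$. Setting $E_n=E$ in the eigenvalue density leaves the
factor $e^{-\beta DE^2/4}\prod_{m\neq n}|E_m-E|^\beta$ times the eigenvalue
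density of a $(D-1)\times(D-1)$ matrix $H$ with the
weight~\eqref{eq:weight}. With $M=H-E$, therefore,
\begin{equation}
R(E,g)\propto e^{-\beta DE^2/4}\Big\langle|\det M|^\beta
\int dv\;e^{-\beta D|v|^2/2}\,\delta\big(g-|M^{-1}v|^2\big)\Big\rangle_H .
\end{equation}
The first substitution is $v=M\psi$. Its Jacobian is $|\det M|^\beta$, and
it turns the constraint into $|\psi|^2=g$. By rotational invariance of $H$
we may take $\psi=\sqrt g\,e_1$, with $e_1$ the first unit vector. The
integral over $\psi$ then contributes $g^\kappa$, so
\begin{equation}
\label{eq:tilt}
R(E,g)\propto e^{-\beta DE^2/4}\,g^\kappa\,
\big\langle(\det M)^{2\beta}\,e^{-\beta Dg|Me_1|^2/2}\big\rangle_H .
\end{equation}

The last exponential involves only the corner $m=M_{11}$ and the vector $w$
of the other $D-2$ entries of the first column. Combined with
Eq.~\eqref{eq:weight}, it gives them the Gaussian weight
\begin{equation}
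\exp\Big\{-\frac{\beta D}2\Big[(1+g)|w|^2
+\gamma\Big(m+\frac E{2\gamma}\Big)^2
+\frac{E^2}2-\frac{E^2}{4\gamma}\Big]\Big\}.
\end{equation}
Its total mass is
$\propto(1+g)^{-\beta(D-2)/2}\gamma^{-1/2}
e^{-\beta DE^2/4+\beta DE^2/(8\gamma)}$. We take out this factor and average
with the normalized weight.

The second substitution multiplies the first row and the first column of $M$
by $\sqrt{1+g}$. This multiplies $\det M$ by $1+g$ and returns $w$ to the
variance it has in $H$. The new corner $(1+g)m$ is Gaussian with
\begin{equation}
\text{mean}\quad -E+\frac{gE}{2\gamma},\qquad\qquad
\text{variance}\quad\frac{(1+g)^2}{\beta D\gamma}
=\frac2{\beta D}+\frac{g^2}{\beta D\gamma}.
\end{equation}
In each expression the first term is the value for $H_{11}-E$. The new
matrix is thus distributed as $H-E+\theta e_1e_1^\dagger$, where
\begin{equation}
\label{eq:theta}
\theta=\frac g\gamma\Big(\frac E2+\sqrt{\frac{\gamma}{\beta D}}\;\xi\Big)
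\end{equation}
is independent of $H$. Collecting the factors gives the exact formula
\begin{equation}
\label{eq:spike}
R(E,g)\propto F\,e^{-\beta DE^2/2}
\big\langle\det(H-E+\theta e_1e_1^\dagger)^{2\beta}\big\rangle_{H,\xi},
\qquad
F=\frac{(1+1/g)^{-\kappa}\,e^{\beta DE^2/(8\gamma)}}
{(1+g)^{1+3\beta/2}\,\gamma^{1/2}} .
\end{equation}

\subsection{Dual integral}

Let $A$ be a fixed matrix of the same size and symmetry as $H$.
Appendix~\ref{app:dual} proves that
\begin{equation}
\label{eq:dual}
\big\langle\det(A+H)^{2\beta}\big\rangle_H
=\Big\langle\prod_{a=1}^{2\beta}\det(A+it_a)\Big\rangle_t ,
\end{equation}
where $t\in\mathbb R^{2\beta}$ has probability density proportional to
$|\Delta(t)|^{4/\beta}e^{-D|t|^2/2}$. For $A=-E+\theta e_1e_1^\dagger$ the
determinants on the right are $(z_a+\theta)z_a^{D-2}$, with $z_a=-E+it_a$.
Since $(z_a+E/2)^2-z_a^2/2=-t_a^2/2-E^2/4$, Eq.~\eqref{eq:spike} becomes
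\begin{equation}
\label{eq:Q}
R(E,g)\propto F\,\langle Q(\theta)\rangle_\xi,\qquad
Q(\theta)=\int_{\mathbb R^{2\beta}}|\Delta(t)|^{4/\beta}
\prod_{a=1}^{2\beta}(z_a+\theta)\,z_a^{D-2}\,
e^{D[(z_a+E/2)^2-z_a^2/2]}\,dt_a .
\end{equation}
Here we may put $z_a=c+it_a$ with any $c$. Indeed, the integral is an entire
function of $c$. It is unchanged by imaginary shifts of $c$, because
$\Delta$ is translation invariant, and so it is constant.

\subsection{Edge limit}
\label{sec:limit}

Insert Eq.~\eqref{eq:scaling} and choose $c=1+\eta$ and $t_a=\eta\tau_a$, so
that $z_a=1+\eta u_a$. Then $Q(-1+\eta y)\propto W_{s,D}(y)$, where
$W_{s,D}$ is the integral~\eqref{eq:W} with $e^{u^3/3+su}$ replaced by
\begin{equation}
h_D(u)=(1+\eta u)^{D-2}\exp\Big[-D\Big(\eta u-\frac{\eta^2u^2}2\Big)
+su+\frac{\eta s^2}4\Big].
\end{equation}
Expanding $\ln(1+\eta u)$ shows that $h_D(u)\to e^{u^3/3+su}$. Moreover,
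\begin{equation}
\frac{|h_D(1+i\tau)|}{h_D(1)}
=\Big[1+\frac{\eta^2\tau^2}{(1+\eta)^2}\Big]^{\frac{D-2}2}
e^{-\tau^2/(2\eta)}
\le\exp\Big[-\frac{2+\eta}{2(1+\eta)^2}\,\tau^2\Big]\le e^{-3\tau^2/8}.
\end{equation}
By dominated convergence, the $2\beta+1$ coefficients of $W_{s,D}$ converge
to those of $W_s$.

It remains to take the limit of two elementary functions. Write
$\tilde x=\eta\gamma=x+\eta/2$. By Eq.~\eqref{eq:theta}, the argument of
$W_{s,D}$ is
\begin{equation}
\label{eq:y}
y=\frac{1+\theta}\eta
=\frac{\eta s}2-\frac E{4\tilde x}
+\frac g\gamma\sqrt{\frac{\tilde x}\beta}\,\xi
\;\longrightarrow\;\frac1{2x}+\sqrt{\frac x\beta}\,\xi .
\end{equation}
For $F$ we use the series
$\ln(1+1/g)=\ln\frac{\gamma+1/2}{\gamma-1/2}
=\gamma^{-1}+\frac1{12}\gamma^{-3}+\frac1{80}\gamma^{-5}+\cdots$,
whose terms are all positive. It gives
\begin{equation}
\label{eq:exponent}
\frac{\beta DE^2}{8\gamma}-\kappa\ln\Big(1+\frac1g\Big)
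=-\frac{\beta s+O(\eta)}{2\tilde x}-\frac{\kappa}{12D\,\tilde x^3}
-\mathcal R ,
\end{equation}
where the $O(\eta)$ term does not depend on $x$, while $\mathcal R\ge0$ and
$\mathcal R\to0$ at fixed $x$. The denominator of $F$ is at least
$\gamma^{3(\beta+1)/2}$, and is asymptotic to it. Since
$\kappa/D\to\beta/2$, we conclude that
\begin{equation}
\label{eq:limit}
R(E,x/\eta)\propto
\eta^{-3(\beta+1)/2}F\,\langle W_{s,D}(y)\rangle_\xi
\;\longrightarrow\;f_s(x).
\end{equation}

The same formulas supply an integrable bound. For $D\geq6$ we have
$\kappa/D\ge\beta/4$, and Eq.~\eqref{eq:y} gives
$|\langle W_{s,D}(y)\rangle_\xi|\le C(\tilde x^{\beta}+\tilde x^{-2\beta})$.
The middle expression in Eq.~\eqref{eq:limit} is therefore at most
\begin{equation}
\label{eq:bound}
C\,\tilde x^{-3(\beta+1)/2}\big(\tilde x^{\beta}+\tilde x^{-2\beta}\big)
\exp\Big(\frac C{\tilde x}-\frac{\beta}{48\tilde x^3}\Big)
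\le C'(1+x)^{-(3+\beta)/2},
\end{equation}
with constants independent of $D$ and $x$. Hence Eq.~\eqref{eq:limit} also
holds in $L^1$, and $f_s\ge0$.

The leading coefficient of $W_s$ is positive. For $s=0$ this is visible in
Eqs.~\eqref{eq:WO} and~\eqref{eq:WU} below, and Appendix~\ref{app:pos}
checks it for all $s$. By Eq.~\eqref{eq:f}, it implies the stated tail and
hence $\int f_s>0$. Dividing Eq.~\eqref{eq:limit} by its integral proves the
convergence in the theorem. Only the evaluation of $W_0$ is left.

\subsection{GOE}

The function $\phi(s)=\Ai(-s)$ satisfies $\phi''=-s\phi$ and has the
representation $\phi(s)=\int e^{u^3/3+su}\,d\tau/2\pi$ on
$u=1+i\tau$~\cite{Airy}. Its derivatives $\mu_k=\phi^{(k)}(s)$ thus obey
\begin{equation}
\label{eq:mu}
\mu_k=\int u^ke^{u^3/3+su}\,\frac{d\tau}{2\pi},\qquad
\mu_{k+2}=-s\mu_k-k\mu_{k-1}.
\end{equation}
In both classes $|\Delta(\tau)|^{4/\beta}=\Delta(u)^{4/\beta}$ is a
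polynomial, so $W_s$ is a polynomial in $\nu_k=y\mu_k+\mu_{k+1}$. At $s=0$
the recursion gives $(\mu_0,\dots,\mu_7)=\Ai(0)\,(1,r,0,-1,-2r,0,4,10r)$,
and so
\begin{equation}
\label{eq:nu}
(\nu_0,\dots,\nu_6)=\Ai(0)\,(y+r,\;ry,\;-1,\;-y-2r,\;-2ry,\;4,\;4y+10r).
\end{equation}
For $\beta=1$, expanding $(u_1-u_2)^4$ yields
\begin{equation}
\label{eq:WO}
W_s=2\,(\nu_0\nu_4-4\nu_1\nu_3+3\nu_2^2),\qquad
W_0(y)=4r\Ai(0)^2\Big(y^2+3ry+\frac3{2r}\Big).
\end{equation}
In Eq.~\eqref{eq:f} the average over $\xi$ replaces $y$ by $1/(2x)$ and
$y^2$ by $x+1/(4x^2)$. This is Eq.~\eqref{eq:GOE}.

\subsection{GUE}

For $\beta=2$, write $\Delta(u)=\det[u_a^{\,j}]_{j=0,\dots,3}$ and expand
both copies. This gives $W_s=24\det[\nu_{j+l}]_{j,l=0}^3$, and with
Eq.~\eqref{eq:nu},
\begin{equation}
\label{eq:WU}
\frac{W_0(y)}{24\Ai(0)^4}=(8r^3-3)\,y^4+4r(3r^3-1)\,y^3+2r^2y^2
+4(3-7r^3)\,y+2r(5-12r^3).
\end{equation}
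Here $8r^3-3=0.0995\ldots>0$. The average over $\xi$ replaces
$y,y^2,y^3,y^4$ by
\begin{equation}
\frac1{2x},\qquad\frac x2+\frac1{4x^2},\qquad\frac34+\frac1{8x^3},\qquad
\frac{3x^2}4+\frac3{4x}+\frac1{16x^4}.
\end{equation}
Collecting powers of $x$ and dividing by $\frac34(8r^3-3)$ gives
Eq.~\eqref{eq:GUE}. This completes the proof of the theorem. \qed

\begin{table}[h]
\caption{\label{tab}Coefficients at $s=0$, with $d=3(8r^3-3)$.}
\begin{ruledtabular}
\begin{tabular}{llcrr}
Class & & Exact & Value & Ref.~\cite{TM}\\ \hline
GOE & $c_3$ & $3/(2r)$ & 2.0576 & 2.06\\
    & $c_4$ & $3r/2$ & 1.0935 & 1.09\\
    & $c_5$ & $1/4$ & 0.2500 & 0.25\\ \hline
GUE & $k_7$ & $4r^2/d$ & 7.1213 & 7.12\\
    & $k_9$ & $4r(7-15r^3)/d$ & 11.6090 & 11.61\\
    & $k_{11}$ & $(15-32r^3)/d$ & 8.7163 & 8.72\\
    & $k_{13}$ & $2r^2/d$ & 3.5606 & 3.56\\
    & $k_{15}$ & $2r(3r^3-1)/d$ & 0.7928 & 0.79\\
    & $k_{17}$ & $1/12$ & 0.0833 & 0.08
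\end{tabular}
\end{ruledtabular}
\end{table}

\section{Comparison with earlier results}
\label{sec:compare}

Equations~\eqref{eq:GOE} and~\eqref{eq:GUE} are Eqs.~(19) and~(23) of
Ref.~\cite{TM}. All nine coefficients in Table~\ref{tab} agree with the
published ones to the digits given there.

Reference~\cite{TM} states these two formulas for $E+2=O(D^{-2/3})$. The
theorem shows how this should be read. The scale $D^{1/3}$, the cubic term
$-\beta/(24x^3)$ in the exponent, and the tail $x^{-(3+\beta)/2}$ hold at
every fixed $s$. The formulas with fixed numerical coefficients belong to
$s=0$. They cannot hold at $s\neq0$, because $e^{-\beta s/(2x)}$ is not a
rational function of $x$.

Simulations collect levels from an energy window. The factor hidden in
Eq.~\eqref{eq:limit} does not depend on $s$, and the bound~\eqref{eq:bound}
is uniform for bounded $s$. Levels with $s$ in a bounded interval $I$
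therefore have a limiting FS density proportional to $\int_If_s(x)\,ds$.

Finally, the simulations of Refs.~\cite{Altland,TM} were matched to the
limit laws after shifting $g$ by about $0.5$. The appearance of
$\gamma=g+\frac12$ in Eq.~\eqref{eq:exponent} suggests the origin of this
shift, although we have not proved a finite-size expansion.

\section{Conclusion}
\label{sec:end}

For the GOE and GUE, the FS density at any $D$ and $E$ is an elementary
function times one determinant moment of a Gaussian matrix with a rank-one
perturbation. Each factor of the edge law has a simple source in this
formula. The cubic exponential is the second term in the series for
$\ln(1+1/g)$. The algebraic prefactor is a Gaussian average of the
polynomial $W_s$. On the scale $g\sim D^{1/3}$, the strength $\theta$ lies
within $O(D^{-1/3})$ of $-1$, which is the critical window in which a
rank-one perturbation starts to pull a level out of the
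spectrum~\cite{BBP,DL}. The argument relies on Gaussian weights, and we make
no claim about other ensembles.

\appendix

\section{Derivation of Eq.~\eqref{eq:dual}}
\label{app:dual}

Let $\Pi(B,t)=\prod_a\det(B+it_a)$ and $\partial_a=\partial/\partial t_a$,
and define
\begin{equation}
L\Pi=D\,\big\langle\partial_\epsilon^2\,\Pi(B+\epsilon H,t)
\big\rangle_H\Big|_{\epsilon=0},\qquad
L'\Pi=\sum_a\partial_a^2\Pi
+\frac4\beta\sum_{a<b}\frac{\partial_a\Pi-\partial_b\Pi}{t_a-t_b}.
\end{equation}
We first show that $L\Pi=L'\Pi$. Both sides are rotation-invariant
polynomials, so we may take $B$ diagonal and invertible. With
$G_{aj}=(B_{jj}+it_a)^{-1}$,
\begin{equation}
\frac{\det(B+it_a+\epsilon H)}{\det(B+it_a)}
=\prod_j(1+\epsilon G_{aj}H_{jj})
-\epsilon^2\sum_{j<l}G_{aj}G_{al}|H_{jl}|^2+O(\epsilon^3).
\end{equation}
Multiplying over $a$ and using the variances in Eq.~\eqref{eq:weight}, we get
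\begin{equation}
\frac{L\Pi}\Pi=-\sum_a\sum_{j\ne l}G_{aj}G_{al}
+\frac4\beta\sum_{a<b}\sum_jG_{aj}G_{bj}.
\end{equation}
This equals $L'\Pi/\Pi$, because
$\partial_a^2\Pi=-\Pi\sum_{j\neq l}G_{aj}G_{al}$ and
\begin{equation}
\partial_a\Pi-\partial_b\Pi=i\,\Pi\sum_j(G_{aj}-G_{bj})
=(t_a-t_b)\,\Pi\sum_jG_{aj}G_{bj}.
\end{equation}

Now let $\Phi(p,q)=\langle\Pi(A+\sqrt p\,H,\sqrt q\,t)\rangle_{H,t}$, a
polynomial in $p$ and $q$. Gaussian integration by parts in $H$ gives
$2D\,\partial_p\Phi=\langle L\Pi\rangle$. Integration by parts in $t$ reads
\begin{equation}
D\langle t_a\chi\rangle_t
=\Big\langle\partial_a\chi
+\frac4\beta\sum_{b\neq a}\frac{\chi}{t_a-t_b}\Big\rangle_t
\end{equation}
for any polynomial $\chi$, and gives
$2D\,\partial_q\Phi=\langle L'\Pi\rangle$. In both identities the right side
is evaluated at $(A+\sqrt p\,H,\sqrt q\,t)$. Hence
$\partial_p\Phi=\partial_q\Phi$, and so $\Phi(1,0)=\Phi(0,1)$. This is
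Eq.~\eqref{eq:dual}.

\section{Leading coefficient of $W_s$}
\label{app:pos}

Equation~\eqref{eq:mu} gives
\begin{equation}
\mu_2=-s\phi,\quad\mu_3=-s\phi'-\phi,\quad\mu_4=s^2\phi-2\phi',\quad
\mu_5=s^2\phi'+4s\phi,\quad\mu_6=(4-s^3)\phi+6s\phi'.
\end{equation}
Differentiation, together with the decay of $\phi$ at $-\infty$, verifies
\begin{equation}
K\equiv s\phi^2+\phi'^2=\int_{-\infty}^s\phi^2,\qquad
Z\equiv\frac{2sK+\phi\phi'}3=\int_{-\infty}^sK,\qquad
\frac{sK+2\phi\phi'}3=\int_{-\infty}^s\phi'^2 .
\end{equation}
For the GOE, Eq.~\eqref{eq:WO} becomes
\begin{equation}
W_s(y)=12\,\big[(y^2+s)Z+Ky+\tfrac12\phi^2\big],
\end{equation}
and $Z>0$. For the GUE, the leading coefficient is $24\det[\mu_{j+l}]$.
Changing the basis $1,u,u^2,u^3$ to $1,\,u,\,u^2+s,\,u(u^2+s)$ preserves the
determinant, so
\begin{align}
\det[\mu_{j+l}]&=\det\begin{pmatrix}
\phi&\phi'&0&-\phi\\
\phi'&-s\phi&-\phi&-2\phi'\\
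0&-\phi&-2\phi'&2s\phi\\
-\phi&-2\phi'&2s\phi&4\phi+2s\phi'
\end{pmatrix}
=4sK^2+8\phi\phi'K-3\phi^4\nonumber\\
&=12\Big[\int_{-\infty}^s\phi^2\int_{-\infty}^s\phi'^2
-\Big(\int_{-\infty}^s\phi\phi'\Big)^2\Big].
\end{align}
This is positive by the Cauchy--Schwarz inequality, since $\phi$ and $\phi'$
are not proportional.

\section{Bulk limit}
\label{app:bulk}

Fix $|E|<2$, and put $\rho=\sqrt{1-E^2/4}$ and $x=g/(D\rho^2)$. Choose
$c=-E/2$ in Eq.~\eqref{eq:Q}. Each variable then carries the factor
$e^{DS(t)}$ with $e^{S(t)}=z\,e^{-t^2-z^2/2}$. The squared modulus of $e^S$
is proportional to $(E^2/4+t^2)e^{-t^2}$, which is largest exactly at
$t=\pm\rho$. At these points $S'=i(z+1/z+E)=0$ and
$\operatorname{Re}S''=-2\rho^2<0$, so Laplace's method applies.

With $p$ variables near $\rho$ and $q=2\beta-p$ near $-\rho$, the
contribution is of order
$e^{2\beta D\operatorname{Re}S(\rho)}D^{-\beta-[p(p-1)+q(q-1)]/\beta}$. Thus
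$p=q=\beta$ dominates. The Gaussian integrals over the two groups are then
complex conjugates, and they are nonzero because, by scaling, each is a
positive constant times a power of $-S''$. After division by a positive
number depending on $D$ and $E$, the coefficients of $Q(\theta)$ therefore
converge to those of $[(\theta-E/2)^2+\rho^2]^\beta$.

By Eq.~\eqref{eq:theta}, $\theta-E/2\to\rho\sqrt{x/\beta}\,\xi$, and
$|\theta|\le C(1+\sqrt{\tilde x}\,|\xi|)$, where now
$\tilde x=\gamma/(D\rho^2)$. The left side of Eq.~\eqref{eq:exponent} tends
to $-\beta/(2x)$ and is at most $4-\beta/(2\tilde x)$. By dominated
convergence, as in Sec.~\ref{sec:limit}, the density of $x$ converges in
$L^1$ to a multiple of
\begin{equation}
x^{-3(\beta+1)/2}e^{-\beta/(2x)}
\big\langle(1+x\xi^2/\beta)^\beta\big\rangle_\xi=
\begin{cases}
(x^{-2}+x^{-3})\,e^{-1/(2x)},&\beta=1,\\[2pt]
\big(\tfrac34x^{-5/2}+x^{-7/2}+x^{-9/2}\big)\,e^{-1/x},&\beta=2.
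\end{cases}
\end{equation}
These are the bulk laws of Refs.~\cite{Sierant,Penner,TM}.

\end{document}
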